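\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Exp}{\mathrm{Exp}}

\title{Limits of complete monotonicity of the busy period\\ in on-off fluid queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an on-off fluid queue where each source can saturate the output, exponential silences and completely monotone activities are known to give a completely monotone busy period. We examine both assumptions. For a single source, every non-exponential silence distribution on $(0,\infty)$ with finite mean admits, at every load $\rho\in(0,1)$, a counterexample in which the activity is a mixture of two exponentials. Thus Keilson's theorem on the $M|G|1$ busy period characterizes Poisson arrivals among renewal arrivals. Even when silences and activities are both completely monotone, the busy period density can have infinitely many local maxima.

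In contrast, for identical sources with exponential silences, the assumption on the activities is not necessary at any load. The infimum of their squared coefficient of variation, given a completely monotone busy period, is $1-2\rho+(C_*+o(1))\rho^{-1}e^{-j/(2\sqrt\rho)}$ as $\rho\to0$. Here $j$ is the first positive zero of the Bessel function $J_1$ and $C_*$ is explicit.
\end{abstract}

\section{Introduction}

On-off fluid queues are a basic model of a buffer fed by bursty traffic; see \cite{AMS}. Their busy periods are usually known only through an implicit equation for the Laplace transform, so results on the shape of the distribution are valuable.

The model consists of $N$ independent sources and an infinite buffer with output rate $1$. Source $i$ alternates between independent silence and activity periods. Its silences have distribution $F_i$ on $(0,\infty)$ with finite mean $m_i$. Its activities are distributed as $A_i$, which has a density $a_i$ and a Laplace transform $\alpha_i$. While active, the source sends fluid at rate $r_i\geq1$. We always assume the stability condition
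\[
\sum_{i=1}^N r_i\,\frac{\E A_i}{\E A_i+m_i}<1 .
\]
We write $P_i$ for the busy period opened by an activity of source $i$.

A function $f$ on $(0,\infty)$ is \emph{completely monotone} (CM) if $(-1)^kf^{(k)}\geq0$ for all $k\geq 0$. We call a distribution CM if it has such a density, that is, if it is a mixture of exponential distributions. A CM distribution has decreasing failure rate (DFR), and a DFR distribution has a nonincreasing density. A \emph{complete Bernstein function} is the Laplace exponent of a possibly killed subordinator with a CM L\'evy density. These functions are closed under sums, composition and pointwise limits \cite[Ch.~6 and 7]{SSV}.

Palmowski \cite[Thm.~1]{Palmowski} proved that the busy periods $P_i$ are CM provided that
\begin{itemize}
\item[(S)] all silence periods are exponential,
\item[(A)] all activity periods are CM.
\end{itemize}
(The statement there mentions only $a_i$, but the proof uses all the activity densities.) The goal of this article is to find out how far these assumptions can be relaxed.

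First we prove that, for rates $r_i>1$, assumption (S) cannot be relaxed at all: every other silence distribution fails for some CM activities. Next we construct a single source with CM silences and CM activities whose busy period density has infinitely many local maxima. Finally we keep (S), take identical sources, and show that (A) is not necessary at any load. We measure the available room by the coefficient of variation of the activity, and in light traffic we prove a lower bound together with a construction that matches it.

The closest earlier result is Keilson's theorem \cite{Keilson} that CM service times give a CM busy period in the $M|G|1$ queue. Besides its fluid version in \cite{Palmowski}, it has been extended to one-sided L\'evy processes in \cite[Prop.~1]{BKKK}. Kwa\'snicki \cite{Kwasnicki} proved the corresponding statement for the ladder times of L\'evy processes with CM jumps of \emph{both} signs. This suggests that CM interarrival and service times should suffice in the $GI|GI|1$ queue, and our first two theorems show that they do not. All the results just cited give sufficient conditions. We know of no earlier determination of the admissible arrival processes or of the least admissible variability of the service time.

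\section{Main results}

\subsection{Silence periods}\label{sec:silence}

Consider one source with rate $r>1$. Its silences $X_1,X_2,\ldots$ have distribution $F$ and mean $m$. Let $Y_n$ be the growth of the buffer content during the $n$th activity, that is, $r-1$ times its length. Denote the distribution and the density of $Y_n$ by $G$ and $g$, and put
\[
S_n=Y_1+\dots+Y_n,\quad T_n=X_1+\dots+X_n,\quad
\nu=\min\{n\geq1:S_n<T_n\},\quad B=S_\nu .
\]
During the busy period $P$ the content rises for a total time $B/(r-1)$ and falls for a total time $B$. Hence $P=rB/(r-1)$. Note that $B$ is also the busy period of the $GI|GI|1$ queue with interarrival distribution $F$ and service distribution $G$. Stability means that the load $\rho=\E Y_1/m$ is less than $1$, and then $\E\nu<\infty$. Let
\[
F_n(t)=\PP(T_n\leq t),\qquad U(t)=\sum_{n\geq1}F_n(t).
\]
We write $\Exp(\mu)$ for the exponential distribution with rate $\mu$.

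\begin{Theorem}\label{thm:silence}
Let $F$ be a non-exponential distribution on $(0,\infty)$ with finite mean, and let $\rho\in(0,1)$. Then there is a mixture $G$ of two exponential distributions, with load $\rho$, for which the busy period is not CM.

If the renewal function $U$ is not convex on $(0,\infty)$, then $G$ can be chosen so that the busy period has no nonincreasing density, and hence is not DFR.
\end{Theorem}

The second part covers every non-exponential DFR distribution $F$. Indeed, $U$ is then concave by \cite{Brown}, and only exponential distributions have a linear renewal function.

For several sources with general silences, we define $P_i$ by giving the other sources independent stationary residual silence times at time $0$.

\begin{Corollary}\label{cor}
Fix $N$ sources with rates $r_i>1$ and silence distributions on $(0,\infty)$ with finite means. The busy periods $P_1,\ldots,P_N$ are CM for every stable choice of CM activities if and only if all the silence distributions are exponential.
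\end{Corollary}

We test $F$ against two families of activities. Rare long activities will force $U''$ to be CM, and rare short ones will then force it to vanish. Throughout, $\sigma=\rho m$.

\begin{Lemma}\label{lem:long}
For large $\mu$ put $\varepsilon=\mu^{-2}$ and define $\gamma$ by $(1-\varepsilon)/\mu+\varepsilon/\gamma=\sigma$. Let $G=(1-\varepsilon)\Exp(\mu)+\varepsilon\,\Exp(\gamma)$ and $Z(t)=\PP(B>t)$. Then, in the sense of distributions on $(0,\infty)$,
\[
\frac{\mu}{\varepsilon\gamma}\,Z''\longrightarrow U''\qquad\text{as }\mu\to\infty .
\]
\end{Lemma}

\begin{proof}
Note that $\gamma\sim\mu^{-2}/\sigma$. Define
\[
V(ds)=\sum_{n\geq0}\PP(S_n\in ds,\ \nu>n)=\delta_0(ds)+v(s)\,ds .
\]
We have $B>t$ exactly when $S_n\leq t<S_{n+1}$ for some $n<\nu$. Therefore
\begin{equation}\label{eq:Z}
Z=(1-\varepsilon)Z_\mu+\varepsilon Z_\gamma,\qquad\text{where } Z_c(t)=\int_{[0,t]}e^{-c(t-s)}\,V(ds).
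\end{equation}
Call $Y_k$ long if it is drawn from $\Exp(\gamma)$. Split $v=v_0+v_1+v_2$ according to whether, among $Y_1,\ldots,Y_n$, none is long, only $Y_1$ is long, or some $Y_k$ with $k\geq2$ is long. With $q=\E e^{-X_1}<1$ we have $F_n(t)\leq e^tq^n$. Since $\nu>n$ implies $T_n\leq S_n$,
\begin{equation}\label{eq:v0}
v_0(t)\leq\sum_{n\geq1}\frac{\mu^nt^{n-1}e^{-\mu t}}{(n-1)!}\,e^tq^n\leq\mu e^{t}e^{-(1-q)\mu t}.
\end{equation}
For $n\geq1$ the event $\nu>n$ also implies $X_1\leq Y_1$. Conditioning on everything except the value of a long $Y_k$, whose density is at most $\gamma$, gives
\[
\frac{v_2(t)}{\varepsilon\gamma}\leq\sum_{n\geq2}n\,\PP(X_1\leq Y_1,\ T_n\leq t).
\]
The terms are dominated by $ne^tq^n$, and they tend to $0$ because $Y_1\to0$ in probability. Finally,
\[
\frac{v_1(t)}{\varepsilon\gamma}=\sum_{n\geq1}(1-\varepsilon)^{n-1}\,
\E\big[e^{-\gamma(t-R_{1,n})};\ T_k\leq t-R_{k,n}\text{ for }1\leq k\leq n\big],
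\]
where $R_{k,n}=E_{k+1}+\dots+E_n$ and the $E_l$ are independent $\Exp(\mu)$ variables. The $n$th term is at most $F_n(t)$, and it tends to $F_n(t)$ at continuity points of $U$. Thus $\tilde v=(v_1+v_2)/(\varepsilon\gamma)$ tends to $U$ almost everywhere, and boundedly on bounded intervals.

By \eqref{eq:v0}, the contribution of $\delta_0$ and $v_0$ to $Z_\mu(t)$ is at most $(1+\mu te^t)e^{-(1-q)\mu t}$. Hence
\[
\frac{\mu}{\varepsilon\gamma}Z_\mu(t)=\int_0^t\mu e^{-\mu(t-s)}\tilde v(s)\,ds+o(1)\longrightarrow U(t)
\quad\text{in }L^1_{\rm loc}(0,\infty).
\]
For the other term of \eqref{eq:Z}, the equation $Z_\gamma'=v-\gamma Z_\gamma$ gives
\[
\frac{\mu}{\varepsilon\gamma}\,\varepsilon Z_\gamma''
=\mu\varepsilon\Big[\Big(\frac{v}{\varepsilon\gamma}\Big)'-\gamma\,\frac{v}{\varepsilon\gamma}\Big]+\mu\gamma Z_\gamma .
\]
Here $v/(\varepsilon\gamma)$ stays bounded on compact subsets of $(0,\infty)$, and $Z_\gamma(t)\leq V[0,t]\leq1+U(t)$. As $\mu\varepsilon\to0$ and $\mu\gamma\to0$, this expression tends to $0$ in the sense of distributions.
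\end{proof}

Let $\mathcal A$ be the class of functions that are continuous on $\mathbb H=\{z:\operatorname{Re}z\geq0\}$ and holomorphic in its interior. Convolution extends to $\mathcal A$ by integration along the segment $[0,z]$. If $|\varphi_k|\leq K_k$ on $\mathbb H$, then
\begin{equation}\label{eq:conv}
|\varphi_1*\dots*\varphi_n(z)|\leq K_1\cdots K_n\,\frac{|z|^{n-1}}{(n-1)!}.
\end{equation}

\begin{Lemma}\label{lem:short}
Suppose that $U(t)=\int_0^tu(s)\,ds$ for a bounded $u\in\mathcal A$. Then $F$ extends to the element
\begin{equation}\label{eq:F}
F=\sum_{n\geq1}(-1)^{n-1}\,1*u^{*n}
\end{equation}
of $\mathcal A$. If moreover $B$ is CM for every mixture $G$ of two exponentials with mean $\sigma$, then $|1-F(iy)|\leq1$ for all real $y$.
\end{Lemma}

\begin{proof}
Let $|u|\leq K$. The Laplace--Stieltjes transform of $F$ is $\hat u/(1+\hat u)$, where $\hat u$ is the Laplace transform of $u$. So $F$ has the density $f=\sum_{n\geq1}(-1)^{n-1}u^{*n}$, which gives \eqref{eq:F}. By \eqref{eq:conv} we have $f\in\mathcal A$ and $|f(z)|\leq Ke^{K|z|}$. Consequently $F_n=1*f^{*n}\in\mathcal A$ and $|F_n(z)|\leq e^{2K|z|}$ for all $n$.

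Put $\pi(\theta)=\E e^{-\theta B}$. Spitzer's identity for the busy period \cite{Kingman} states that
\[
-\log(1-\pi(\theta))=\sum_{n\geq1}\frac1n\,\E[e^{-\theta S_n};\,S_n<T_n],\qquad\theta>0.
\]
The right-hand side is the Laplace transform of
\[
\ell(t)=\sum_{n\geq1}\frac1n\,g^{*n}(t)\,(1-F_n(t)).
\]
For a mixture of two exponentials we have $|g|\leq g(0)$ on $\mathbb H$, so $\ell\in\mathcal A$ by \eqref{eq:conv}.

Since $B$ is CM, $\pi$ is a mixture of the functions $s/(s+\theta)$. Therefore $-\log(1-\pi)$ is holomorphic off $(-\infty,0]$, is positive on $(0,\infty)$, vanishes at $+\infty$, and maps the upper half-plane into the lower one. Such a function is a Stieltjes function with no constant term, and so is the Laplace transform of a CM function \cite[Ch.~2 and 7]{SSV}. Thus $\ell$ is the Laplace transform of a positive measure, whose mass is $\ell(0)<\infty$. This representation extends to $\mathbb H$. Hence $y\mapsto\ell(iy)$ is positive definite, and so is $y\mapsto e^{i\xi y}\ell(iy)$ for every real $\xi$.

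Fix $c>0$. For large $\xi$ take
\[
g(t)=p(t)+ce^{-\xi t},\qquad p(t)=(1-c/\xi)\,\mu e^{-\mu t},
\]
where $\mu$ is chosen to make the mean equal to $\sigma$. As $\xi\to\infty$ we have $\mu\to1/\sigma$, so each $p^{*k}$ converges locally uniformly. The binomial formula gives
\begin{align*}
e^{i\xi y}g^{*n}(iy)={}&\frac{c^n(iy)^{n-1}}{(n-1)!}+e^{i\xi y}p^{*n}(iy)\\
&+\sum_{k=1}^{n-1}\binom nk c^k\,i\int_0^y p^{*(n-k)}(is)\,\frac{(i(y-s))^{k-1}}{(k-1)!}\,e^{i\xi s}\,ds .
\end{align*}
By the Riemann--Lebesgue lemma, the last sum tends to $0$ pointwise and locally boundedly. By the same lemma, the second term tends to $0$ when integrated against any continuous function with compact support. The bound \eqref{eq:conv} allows us to sum over $n$. So, in the sense of distributions,
\[
e^{i\xi y}\ell(iy)\longrightarrow\ell_c(y):=\sum_{n\geq1}\frac{c^n(iy)^{n-1}}{n!}\,(1-F_n(iy)).
\]
The limit is continuous and is positive definite as a distribution, so it is a positive definite function. Hence $|\ell_c(y)|\leq\ell_c(0)=c$. Divide by $c$ and let $c\to0$.
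\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:silence}]
If $B$ has a nonincreasing density for all the distributions $G$ of Lemma \ref{lem:long}, then $U''\geq0$, so $U$ is convex. This proves the second part.

Suppose now that $B$ is CM for every mixture of two exponentials with mean $\sigma$. Differentiating in Lemma \ref{lem:long} gives $(-1)^kU^{(k)}\geq0$ in the sense of distributions for all $k\geq2$. Hence $U$ is smooth on $(0,\infty)$ and $U''$ is CM. The function $u=U'$ is nonnegative and nondecreasing, and it tends to $1/m$ by the elementary renewal theorem. By Bernstein's theorem,
\[
u(t)=u_0+\int_{(0,\infty)}(1-e^{-\zeta t})\,\kappa(d\zeta)
\]
for some $u_0\geq0$ and a finite positive measure $\kappa$. So $u$ is a bounded element of $\mathcal A$. Since $U(0+)=0$, Lemma \ref{lem:short} applies.

As $y\to0$, formula \eqref{eq:F} and the continuity of $u$ at $0$ give
\[
1-F(iy)=1-U(iy)-\tfrac12u_0^2y^2+o(y^2),\qquad U(iy)=iu_0y+o(y).
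\]
Therefore
\[
|1-F(iy)|^2-1=-2\operatorname{Re}U(iy)+o(y^2)=2\int\frac{1-\cos\zeta y}{\zeta}\,\kappa(d\zeta)+o(y^2).
\]
The left-hand side is nonpositive by Lemma \ref{lem:short}. Dividing by $y^2$ and using Fatou's lemma, we get $\int\zeta\,\kappa(d\zeta)\leq0$. Thus $\kappa=0$, the renewal function is linear, and $F$ is exponential.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency is the theorem of \cite{Palmowski}. Suppose that source $i$ has non-exponential silences, and give it the activity distribution from Theorem \ref{thm:silence}. Give the other sources exponential activities with mean $\delta$. The system is stable for small $\delta$, and the input of the other sources on any bounded interval tends to $0$ as $\delta\to0$.

The net input of source $i$ alone is positive on $(0,P)$ and almost surely negative just after $P$. Hence $P_i\to P$ in distribution. Pointwise limits of CM survival functions are CM, so $P_i$ is not CM for small $\delta$.
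\end{proof}

\subsection{Number of modes}

We keep the single source and its notation. The next result shows how badly the conclusion can fail when exponential silences are replaced by mixtures of exponentials.

\begin{Theorem}\label{thm:modes}
For every $\rho\in(0,1)$ there are CM distributions $F$ and $G$, with finite means and load $\rho$, for which the busy period has a continuous density on $(0,\infty)$ with infinitely many local maxima. More precisely, there are $t_k\to\infty$ such that
\begin{equation}\label{eq:up}
\PP(t_k<B\leq2t_k)<\PP(2t_k<B\leq3t_k).
\end{equation}
\end{Theorem}

The following lemma creates one new increase of the density, at an arbitrarily late time.

\begin{Lemma}\label{lem:mode}
Let $F$ and $G$ be finite mixtures of exponentials with means $m$ and $\rho m$, where $\rho\in(0,1)$. Fix $\beta>0$ and put $\eta=\beta\rho$. Let $B_h$ be the busy period for the pair
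\[
F^h=(1-\beta mh)F+\beta mh\,\Exp(h),\qquad G^h=(1-h^2)G+h^2\,\Exp(\eta h).
\]
Then there is $t>0$ such that $\PP(t<hB_h\leq2t)<\PP(2t<hB_h\leq3t)$ for all small $h>0$.
\end{Lemma}

\begin{proof}
Let $\nu'$ and $B'$ belong to the pair $(F^h,G)$. We obtain $B_h$ by replacing each $Y_n$, independently with probability $h^2$, by an $\Exp(\eta h)$ variable. Let $I$ be the first replaced index.

Choose $s>0$ with $\int e^{sy}G(dy)\int e^{-sx}F(dx)<1$. Chernoff's bound gives $\PP(\nu'>n)\leq q^n$, with one $q<1$ for all small $h$. Taking $n=\lfloor h^{-1/2}\rfloor$, we get for each $t>0$
\begin{equation}\label{eq:Bprime}
\PP(hB'>t)\leq q^n+e^{-st/h}\Big(\int e^{sy}G(dy)\Big)^n=o(h^2).
\end{equation}
On $\{I>\nu'\}$ we have $B_h=B'$. The complement is the disjoint union of the events $D_n=\{I=n+1,\ \nu'>n\}$, $n\geq0$, and $\PP(D_n)=h^2(1-h^2)^n\PP(\nu'>n)$.

Fix $n$ and condition on $D_n$. Then $hS_n$ and $hT_n$ tend to $0$ in probability, and $L=hY_{n+1}$ has distribution $\Exp(\eta)$. With probability tending to one, none of the next $O(1/h)$ terms is replaced. Put $k=n+1+\lfloor x/(mh)\rfloor$. By the law of large numbers and the Poisson limit theorem, jointly in the Skorokhod topology in $x\geq0$,
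\[
hS_k-L\Rightarrow\rho x,\qquad hT_k\Rightarrow x+\Gamma(x).
\]
Here $\Gamma$ is a compound Poisson process with rate $\beta$ and $\Exp(1)$ jumps, independent of $L$. Let $d=1-\rho$. The process $xd+\Gamma(x)$ is strictly increasing, so the first passage times over $L$ converge too. Hence, given $D_n$,
\[
hB_h\Rightarrow\tau:=L+\rho x_*,\qquad x_*=\inf\{x:xd+\Gamma(x)>L\}.
\]

The subordinator $xd+\Gamma(x)$ has Laplace exponent $\varphi(z)=zd+\beta z/(1+z)$. Its passage time over an independent $\Exp(z)$ level has distribution $\Exp(\varphi(z))$. Therefore
\[
\E e^{-\theta\tau}=\frac{\eta}{\eta+\theta}\cdot\frac{\varphi(\eta+\theta)}{\varphi(\eta+\theta)+\rho\theta}
=\frac{\eta d}{\theta}+\frac{\eta(\beta\rho-\eta d^2)}{\theta^2}+O(\theta^{-3}),\qquad\theta\to\infty .
\]
This transform is rational, so $\tau$ has a smooth density on $[0,\infty)$. Its derivative at $0$ equals $\eta(\beta\rho-\eta d^2)=\eta^2(1-d^2)>0$. Summing over $n$ by dominated convergence and using \eqref{eq:Bprime}, we obtain
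\[
h^{-2}\,\PP(hB_h>t)=\E\nu'\cdot\PP(\tau>t)+o(1),\qquad t>0 .
\]
Since $\E\nu'\geq1$, it suffices to choose $t$ so that the density of $\tau$ is strictly increasing on $[0,3t]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:modes}]
Let $d_{TV}$ denote the total variation distance. Coupling the pairs $(X_n,Y_n)$ of two models one at a time gives
\begin{equation}\label{eq:TV}
d_{TV}(B,\widetilde B)\leq\E\nu\cdot\big(d_{TV}(F,\widetilde F)+d_{TV}(G,\widetilde G)\big),
\end{equation}
because the event $\{\nu\geq n\}$ is determined by the first $n-1$ pairs.

We construct finite mixtures of exponentials $F^{(k)},G^{(k)}$ with means $m_k,\rho m_k$, starting from exponential distributions with $m_1=1$. At step $k$ apply Lemma \ref{lem:mode} to $F^{(k)},G^{(k)}$ with $\beta=2^{-k}$ and a small $h$, such that $t_k:=t/h>k$. Put $F^{(k+1)}=F^h$, so that $m_{k+1}=m_k(1+\beta-\beta m_kh)$. For small $h$ the mean of $G^h$ is less than $\rho m_{k+1}$. Put $G^{(k+1)}=(1-p)G^h+p\,\Exp(\xi)$, where $\xi$ is chosen to make the mean equal to $\rho m_{k+1}$. If $p$ is small, then by \eqref{eq:TV} the new pair satisfies \eqref{eq:up} at $t_k$, with some gap $\Delta_k>0$. Let $n_k$ be the value of $\E\nu$ for this pair.

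At step $k$ we take $h$, and then $p$, so small that $m_{k+1}>m_k$, all new rates are at most $1$, and the new components in each mixture have total weight at most
\[
\varepsilon_k=2^{-k}\min\Big\{1,\ \min_{l<k}\frac{\Delta_l}{8n_l}\Big\}.
\]
The mixing measures then converge in total variation, and their limits define CM distributions $F$ and $G$. By \eqref{eq:TV}, the steps after step $k$ change each side of \eqref{eq:up} by at most $\Delta_k/4$. So the limit pair satisfies \eqref{eq:up} for every $k$.

The sequence $m_k$ has a finite limit $m$. The mean of $F$ is at most $m$ by Fatou's lemma. It is at least $m$ because $F\geq\prod_{l\geq k}(1-\varepsilon_l)\,F^{(k)}$ as measures. In the same way $G$ has mean $\rho m$.

Finally, $B$ has the density
\[
b(t)=\sum_{n\geq0}\E\big[g(t-S_n)\,(1-F(t-T_n));\ \nu>n,\ S_n<t\big].
\]
It is continuous on $(0,\infty)$ by dominated convergence, since $g$ is bounded and $\E\nu<\infty$. By \eqref{eq:up} there are $s'>s>t_k$ with $b(s)<b(s')$. By integrability there is $s''>s'$ with $b(s'')<b(s')$. Thus $b$ has a local maximum beyond each $t_k$.
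\end{proof}

\subsection{Activity periods}

We now consider $N$ identical sources with $\Exp(\lambda)$ silences and rate $r\geq1$, where $Nr>1$. The activity $A$ has density $a$ and Laplace transform $\alpha$. In this subsection we put $B=P_1/r$, $\pi(\theta)=\E e^{-\theta B}$ and $\Lambda=\lambda(Nr-1)$. The equations of Boxma and Dumas \cite[Thm.~5.2]{BD}, on which \cite{Palmowski} is based, reduce to
\begin{equation}\label{eq:Kendall}
\pi(\theta)=\alpha\big(\theta+\Lambda(1-\pi(\theta))\big).
\end{equation}
So $B$ is distributed as the $M|G|1$ busy period with arrival rate $\Lambda$ and service time $A$. Stability means that the load $\rho=\Lambda\E A$ is less than $1$.

Let $c^2(A)=\operatorname{Var}A/(\E A)^2$, and let $c_*^2(\rho)$ be the infimum of $c^2(A)$ over all activities with load $\rho$ whose busy period is CM. By a change of the time unit, this number depends only on $\rho$. Let $j=3.8317\ldots$ be the first positive zero of the Bessel function $J_1$.

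\begin{Theorem}\label{thm:activity}
For identical sources with exponential silences, $c_*^2$ is nonincreasing and $1-2\rho\leq c_*^2(\rho)<1$ for all $\rho\in(0,1)$. As $\rho\to0$,
\[
c_*^2(\rho)=1-2\rho+\frac{C_*+o(1)}{\rho}\exp\Big(-\frac{j}{2\sqrt\rho}\Big),
\qquad C_*=\frac{e^2j^2|J_0(j)|}{27}.
\]
\end{Theorem}

Every DFR distribution has $c^2\geq1$, so we obtain the following fact.

\begin{Corollary}
In this model, at every load $\rho\in(0,1)$, some activity distribution that is not even DFR has a CM busy period.
\end{Corollary}

We first recover the activity from the busy period. The formula is the classical series for the busy period density \cite{Takacs}, taken with the negative arrival rate $-\Lambda$.

\begin{Lemma}\label{lem:inv}
If $B$ has density $b$, then for almost every $x>0$,
\[
a(x)=e^{\Lambda x}\sum_{n\geq1}\frac{(-\Lambda x)^{n-1}}{n!}\,b^{*n}(x).
\]
\end{Lemma}

\begin{proof}
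The map $\theta\mapsto\theta+\Lambda(1-\pi(\theta))$ is a bijection of $[0,\infty)$. So \eqref{eq:Kendall} shows that, for $s>2\Lambda$, the number $z=\Lambda\alpha(s+\Lambda)$ solves $z=\Lambda\pi(s+z)$. On the circle $|z|=2\Lambda$ we have $|\Lambda\pi(s+z)|<|z|$. Lagrange's formula therefore gives
\[
\Lambda\alpha(s+\Lambda)=\sum_{n\geq1}\frac{\Lambda^n}{n!}\frac{d^{n-1}}{ds^{n-1}}\pi(s)^n
=\sum_{n\geq1}\frac{\Lambda^n}{n!}\int_0^\infty(-x)^{n-1}e^{-sx}b^{*n}(x)\,dx .
\]
The sum and the integral may be interchanged because $x^{n-1}e^{-sx}\leq(n-1)!/s^{n-1}$. The claim follows from the uniqueness of Laplace transforms.
\end{proof}

For $b(x)=e^{-x}$ the right-hand side in Lemma \ref{lem:inv} equals $e^{-(1-\Lambda)x}\psi(x)$, where
\[
\psi(x)=\frac{J_1(2\sqrt\Lambda\,x)}{\sqrt\Lambda\,x}.
\]
This function is positive up to $x_0=j/(2\sqrt\Lambda)$, where it changes sign. The exponentially small term in Theorem \ref{thm:activity} is the variance needed to remove its negative part.

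The function $2J_1(y)/y$ is the characteristic function of the semicircle law on $[-1,1]$, so it and its derivative are bounded by $1$ in modulus. Its derivative at $j$ is $2J_0(j)/j<0$. Hence, with $k_0=4|J_0(j)|/j$,
\begin{equation}\label{eq:psi}
|\psi(x_0+y)|\leq2\sqrt\Lambda\,y,\qquad \psi(x_0+y)=-(k_0+o(1))\sqrt\Lambda\,y\quad(\Lambda\to0).
\end{equation}
The first relation holds for all $y\geq0$, and the second holds uniformly for bounded $y\geq0$.

Let $e_w(x)=w^{-1}e^{-x/w}$. Below, $C$ denotes absolute constants.

\begin{Lemma}\label{lem:mix}
Let $b=\E e_W$, where $W>0$, $\E W=1$ and $\operatorname{Var}W=\delta\leq1$. Then
\[
|b^{*n}(x)-e_1^{*n}(x)|\leq C^n\delta x^{-3}\qquad(n\geq1,\ x>0).
\]
Moreover, as $x\to\infty$, uniformly in the distribution of $W$,
\[
b(x)-e_1(x)\leq(1+o(1))\Big(\frac3{ex}\Big)^3\delta .
\]
\end{Lemma}

\begin{proof}
Put $R_w(x)=e_w(x)-e_1(x)-(w-1)(x-1)e^{-x}$, so that $b-e_1=\E R_W$. For $w\in[1/2,2]$, Taylor's formula in $w$ gives
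\begin{equation}\label{eq:Taylor}
|R_w(x)|\leq C(w-1)^2e^{-x/3}.
\end{equation}
Consider the norm $\|\varphi\|=\int_0^\infty|\varphi|+\sup_{x>0}x^3|\varphi(x)|$. Since $x^3\leq4y^3+4(x-y)^3$ for $0\leq y\leq x$, it satisfies $\|\varphi_1*\varphi_2\|\leq4\|\varphi_1\|\|\varphi_2\|$. We have $\|R_w\|\leq C(w-1)^2$ for all $w>0$. This follows from \eqref{eq:Taylor} on $[1/2,2]$, and from $\|e_w\|=1+(3/e)^3w^2$ elsewhere. Thus $\|b-e_1\|\leq C\delta$, and telescoping $b^{*n}-e_1^{*n}$ proves the first claim.

Now let $x\geq4$. Then \eqref{eq:Taylor} holds also for $w<1/2$, because there $e_w(x)\leq2e^{-2x}$. For $w>2$ we have $R_w(x)\leq e_w(x)$. The ratio $e_w(x)/(w-1)^2$ is at most $e^{-\sqrt x}$ when $2<w\leq\sqrt x$. When $w>\sqrt x$, it is at most
\[
(1-x^{-1/2})^{-2}\,w^{-3}e^{-x/w}\leq(1-x^{-1/2})^{-2}\Big(\frac3{ex}\Big)^3 .
\]
Taking expectations proves the second claim.
\end{proof}

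The construction in the next proof adds an exponential class of customers to a \emph{signed} service density. The fixed-point iteration is of the kind used in \cite{Keilson,Palmowski}, and for free convolution in \cite{BB}. See \cite{Kuznetsov} for the link between first passage times and free convolution, and \cite{BV} for the related fact that a free convolution can be positive although its formal factors are not.

\begin{proof}[Proof of Theorem \ref{thm:activity}]
\emph{Monotonicity.} Keep $A$ and raise the arrival rate from $\Lambda$ to $\Lambda'<1/\E A$. For $\theta>0$, equation \eqref{eq:Kendall} has only one root in $(0,1)$. Hence the new transform $\tilde\pi$ satisfies
\[
\tilde\pi(\theta)=\pi\big(\theta+(\Lambda'-\Lambda)(1-\tilde\pi(\theta))\big);
\]
compare \cite[Sec.~2]{BKKK}. So the new busy period is that of a stable $M|G|1$ queue with service time $B$. If $B$ is CM, then it is CM too, by Keilson's theorem. Thus $c_*^2$ is nonincreasing.

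\emph{Lower bound.} Let $B$ be CM and $c^2(A)<\infty$. Choose the time unit so that $\E B=1$. Since $\E B=\E A/(1-\rho)$, this gives $\Lambda=\rho/(1-\rho)$. Write $b=\E e_W$ with $\E W=1$, and put $\delta=\operatorname{Var}W$. From $2(1+\delta)=\E B^2=\E A^2/(1-\rho)^3$ we get
\begin{equation}\label{eq:c2}
c^2(A)=1-2\rho+2(1-\rho)\delta\geq1-2\rho .
\end{equation}
As $\rho\to0$ we have $x_0=j/(2\sqrt\rho)+o(1)$, so
\begin{equation}\label{eq:dstar}
\delta_*(\rho):=k_0\sqrt\Lambda\,e^{-x_0-1}\Big(\frac{ex_0}3\Big)^3\sim\frac{C_*}{2\rho}\exp\Big(-\frac j{2\sqrt\rho}\Big).
\end{equation}
By \eqref{eq:c2} it suffices to prove $\delta\geq(1+o(1))\delta_*(\rho)$ uniformly in $A$, and we may assume $\delta\leq1$. Choose $x\in[x_0+1,x_0+1+\Lambda]$ at which the series in Lemma \ref{lem:inv} is nonnegative. Lemma \ref{lem:mix} gives
\[
0\leq e^{-x}\psi(x)+(1+o(1))\Big(\frac3{ex}\Big)^3\delta+\frac{\delta}{x^3}\sum_{n\geq2}\frac{C^n(\Lambda x)^{n-1}}{n!}.
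\]
The last sum tends to $0$ because $\Lambda x=O(\sqrt\Lambda)$. By \eqref{eq:psi}, the first term equals $-(k_0+o(1))\sqrt\Lambda\,e^{-x_0-1}$. This proves the required bound on $\delta$.

\emph{Construction.} For small $\rho$ put $\rho_0=\rho(1-\delta_*(\rho))$ and $\Lambda_0=\rho_0/(1-\rho_0)$. Then $\delta_*(\rho_0)\sim\delta_*(\rho)$. From now on $\psi$ and $x_0$ are formed with $\Lambda_0$. Define
\[
a_0(x)=e^{-(1-\Lambda_0)x}\psi(x),\qquad w=\frac{x_0}3,\qquad p=\sup_{x>0}\frac{-a_0(x)}{e_w(x)}.
\]
Only $x=x_0+y$ with $y\geq0$ matters in the supremum, so by \eqref{eq:psi}
\[
p=we^3e^{-(1-\Lambda_0)x_0}\sup_{y\geq0}\big\{-\psi(x_0+y)\,e^{-(1-\Lambda_0-1/w)y}\big\}
\sim we^3\,k_0\sqrt{\Lambda_0}\,e^{-x_0-1}.
\]
In other words,
\begin{equation}\label{eq:p}
pw^2\sim\delta_*(\rho).
\end{equation}

The Laplace transform of $a_0$ is $\alpha_0(\omega)=(\sqrt{s^2+4\Lambda_0}-s)/(2\Lambda_0)$, where $s=\omega+1-\Lambda_0$. It is the positive root of $\Lambda_0z^2+sz=1$. Let
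\[
\Phi_0(\theta)=\theta+\frac{\Lambda_0\theta}{1+\theta}.
\]
Substitution in the quadratic equation gives $\alpha_0(\Phi_0(\theta))=1/(1+\theta)$ for $\theta\geq0$. Thus $\Phi_0$ is the inverse of $\omega\mapsto\omega-\Lambda_0(1-\alpha_0(\omega))$ on $[0,\infty)$. Expanding at $\theta=0$, we also find
\[
\int_0^\infty a_0(x)\,dx=1,\qquad\int_0^\infty xa_0(x)\,dx=1-\rho_0,\qquad\int_0^\infty x^2a_0(x)\,dx=2(1-\rho_0)^3 .
\]

By the choice of $p$, the function $a=(a_0+pe_w)/(1+p)$ is a probability density. Take it as the activity density, with $\Lambda=\Lambda_0(1+p)$. The load is $\rho_0+\Lambda_0pw$, which by \eqref{eq:p} is at most $\rho$ when $\rho$ is small. Since $w\to\infty$,
\begin{equation}\label{eq:upper}
1+c^2(A)=\frac{2(1+p)\big((1-\rho_0)^3+pw^2\big)}{(1-\rho_0+pw)^2}=2(1-\rho)+(2+o(1))\,\delta_*(\rho).
\end{equation}

It remains to check that the busy period is CM. By \eqref{eq:Kendall}, for $\theta>0$ the number $\Phi(\theta)=\theta+\Lambda(1-\pi(\theta))$ solves $\omega-\Lambda(1-\alpha(\omega))=\theta$. It is the only positive solution, since the left-hand side is convex and vanishes at $0$. The equation can be rewritten as
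\[
\omega=\Phi_0\Big(\theta+\Lambda_0p\,\frac{w\omega}{1+w\omega}\Big).
\]
The right-hand side is increasing and bounded in $\omega\geq0$, so its iterates, started from $\omega=0$, increase to $\Phi(\theta)$. Each iterate is a complete Bernstein function of $\theta$, because $\Phi_0$ and $\omega\mapsto w\omega/(1+w\omega)$ are. Hence $\Phi$ is a complete Bernstein function. Its L\'evy measure is $\Lambda\,\PP(B\in dx)$, so $B$ is CM.

By monotonicity, $c_*^2(\rho)\leq c^2(A)$. Together with \eqref{eq:dstar}, \eqref{eq:upper} and the lower bound, this proves the asymptotic formula. In particular $c_*^2(\rho)<1$ for all small $\rho$, and by monotonicity for all $\rho\in(0,1)$.
\end{proof}

\end{document}
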